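\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\d{\delta}
\def\P{\mathcal{P}}
\def\B{\mathcal{B}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\title{R\'enyi Entropy and a Dimension-Free Strong Converse for Log-Concave Sources in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
For a log-concave probability measure on a separable Hilbert space, let $F(N,\d)$ be the supremum of the probability covered by $N$ balls of radius $\d$. We prove that
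$$
F(N,\d)\,\big(1-F(kN,(1+\e)\d)\big)\le k^{-\e^2/400}
$$
for all $N,k\in\N$, $\d>0$ and $\e\in(0,1]$. Consequently, up to a factor $1+\e$ in the radius, one realisation of such a source obeys a lossy coding theorem with a strong converse, and the R\'enyi entropies of orders within $\e^2/2000$ of one differ by $O(\e^{-2})$ bits. No constant depends on the measure or the dimension.

In a separable Banach space we prove this inequality for $N=1$. For arbitrary $N$ we obtain it with radius $4\d$ and bound $1/k$, and for that bound the factor $4$ is optimal. The main tool is an almost isometric stability theorem for the Brunn--Minkowski inequality.
\end{abstract}

\section{Introduction.}

The entropy of a source with respect to balls of radius $\d$ is the least entropy of a partition whose every cell fits in such a ball. This notion goes back to Posner, Rodemich and Rumsey \cite{PRR}. It measures the average memory needed to store the signal with error at most $\d$. \'Smieja and Tabor \cite{ST1,ST2} studied it, and its R\'enyi versions, for mixtures of sources.

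Their results show how little an average may say about a typical signal. The R\'enyi entropy dimension of a mixture follows the largest component dimension for orders $\alpha<1$ and the smallest one for $\alpha>1$. Thus it can jump at $\alpha=1$, and then a code which succeeds with probability $0.99$ may need far more bits than one which succeeds with probability $0.01$. The absence of such a gap is called the strong converse. It is usually derived from independence or ergodicity, for long blocks of symbols; see \cite{KV}.

Our aim is to derive it from convexity alone, for one realisation of the source. The closest earlier results are of three kinds. Bobkov and Madiman \cite{BM} proved that the information content of a log-concave density on $\R^n$ fluctuates by $O(\sqrt n)$, and sharp bounds are given in \cite{FMW}. This corresponds to the limit $\d\to0$ in a fixed dimension. For Gaussian measures in infinite dimension, asymptotic results on quantization and equipartition were obtained under regularity assumptions in \cite{DFMS,LP,DL,Kr}. Finally, the distribution of the norm of a log-concave vector is the subject of the thin shell estimates \cite{Kl,GM,KL} and of Zhang's recent comparison of weak and strong moments \cite{Zh}. These concern balls with one fixed centre. To our knowledge, no dimension-free strong converse for codes with many centres was known for log-concave sources.

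Our main result is Theorem \ref{main}. It states that if $N$ balls of radius $\d$ cover probability $p$ of a log-concave source in a separable Hilbert space, then the optimal failure probability for $kN$ balls of radius $(1+\e)\d$ is at most $p^{-1}k^{-\e^2/400}$, for $\e\in(0,1]$. With the same tolerance in the radius, we deduce a comparison of R\'enyi entropies of orders near one (Theorem \ref{renyi}), a coding theorem with a strong converse (Theorem \ref{coding}) and its version for finite mixtures (Corollary \ref{mixture}). In every separable Banach space we show that the entropy of any order $\alpha>0$ of a log-concave source is determined by the probability of the heaviest ball, up to a factor in the radius and an additive constant which depend only on $\alpha$ (Corollary \ref{allorders}).

Two questions remain open. The best exponent in the main inequality has order between $\e^2$ and $\e$ (Example \ref{gauss}), and we do not determine it. Moreover, for $N>1$ outside Hilbert spaces we obtain the factor $4$ instead of $1+\e$ (Theorem \ref{banach}).

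\section{Definitions and the coding problem.}

Throughout, $X$ is a real separable Banach space, $\mu$ is a Borel probability measure on $X$, and $\log$ is taken to base $2$. If $\mu(A)>0$ then $\mu_A:=\mu(\cdot\cap A)/\mu(A)$. The closed ball is denoted by $B(x,\d)$, and $\B_\d:=\{B(x,\d):x\in X\}$.

\subsection{Entropy and codes of fixed length.}

A $\mu$-partition is a countable family $\P$ of disjoint Borel sets of total measure one. We write $\P\prec\B_\d$ if each of its cells lies in a ball of radius $\d$. Our notation follows \cite{ST2}.

\begin{definition}
For $\alpha\in(0,\infty)\setminus\{1\}$ we put
$$
h_\alpha(\mu;\P):=\frac1{1-\alpha}\log\sum_{S\in\P}\mu(S)^\alpha .
$$
Further, $h_1$ is the Shannon entropy and $h_\infty(\mu;\P):=-\log\max_{S\in\P}\mu(S)$. The \emph{R\'enyi entropy of order $\alpha\in(0,\infty]$ with respect to $\B_\d$} is
$$
H_\alpha(\mu;\B_\d):=\inf\{h_\alpha(\mu;\P):\P \mbox{ is a $\mu$-partition, } \P\prec\B_\d\}.
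$$
We abbreviate $H_1$ to $H$.
\end{definition}

\begin{definition}
For $N\in\N=\{1,2,\ldots\}$ and $\d>0$ the \emph{coverage function} is
$$
F(N,\d)=F_\mu(N,\d):=\sup_{x_1,\ldots,x_N\in X}\mu\Big(\bigcup_{i=1}^N B(x_i,\d)\Big).
$$
\end{definition}

Thus $F(N,\d)$ is the optimal probability of reproducing the signal within distance $\d$ from $\log N$ bits. It is positive by separability. Note that $H_\alpha$ is nonincreasing in $\alpha$ and that $H_\infty(\mu;\B_\d)=-\log F(1,\d)$.

\begin{problem}\label{problem}
Suppose that a small relative change of $\d$ is acceptable. For which sources does $F(N,\d)$ pass from almost $0$ to almost $1$ when $\log N$ is within a bounded number of bits of $H(\mu;\B_\d)$?
\end{problem}

\subsection{Log-concave sources.}

\begin{definition}
The measure $\mu$ is \emph{log-concave} if
\begin{equation}\label{lc}
\mu(tA+(1-t)K)\ge\mu(A)^t\mu(K)^{1-t}
\end{equation}
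for all nonempty compact $A,K\subset X$ and $t\in(0,1)$. For compact sets of positive measure we then define the \emph{deficit}
$$
\Delta(A,K):=\frac{\mu\big(\frac{A+K}2\big)^2}{\mu(A)\mu(K)}\ge1 .
$$
\end{definition}

Examples include Gaussian measures, uniform measures on convex bodies, and laws of convergent random series with independent log-concave coefficients. We use the following theorem of Borell \cite{Bo}: the image of a log-concave measure under a continuous linear map into $\R^m$ has a log-concave density on the affine hull of its support. In particular, a continuous linear functional is either almost surely constant or has an atomless law.

Two elementary facts will be needed. The first follows from (\ref{lc}) by inner regularity, and the second by integrating the tail.

\begin{observation}\label{obs}
\begin{enumerate}
\item If $\mu$ is log-concave then $(x,r)\mapsto\mu(B(x,r))$ is a log-concave function on $X\times(0,\infty)$.
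\item If $Y\ge0$ and $\mu(Y\ge y)\le y^{-\rho}$ for all $y\ge1$, then $\int Y^\theta d\mu\le\rho/(\rho-\theta)$ for $0<\theta<\rho$.
\end{enumerate}
\end{observation}

\section{Stability of the Brunn--Minkowski inequality.}

Here we show that if $\Delta(A,K)$ is moderate and $K$ lies in a ball, then a considerable part of $A$ lies in a ball of almost the same radius.

The argument has two steps. First we pass to subsets which are extremal for a penalised deficit. This idea is borrowed from Petridis' proof of the Pl\"unnecke inequality \cite{Pe}. Then we cut both subsets by parallel hyperplanes, as Hadwiger and Ohmann \cite{HO} did to prove the Brunn--Minkowski inequality.

\begin{prop}\label{pair}
Let $\mu$ be log-concave, let $\eta>0$ and let $A,K$ be compact sets of positive measure. There exist compact sets $P\subset A$ and $Q\subset K$ of positive measure such that
\begin{equation}\label{mass}
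\mu(P)\ge\mu(A)\,\Delta(A,K)^{-1/\eta}
\end{equation}
and, for all compact $P'\subset P$ and $Q'\subset Q$ of positive measure,
\begin{equation}\label{hered}
\mu\Big(\frac{P'+Q'}2\Big)\ge\big(\mu_P(P')\,\mu_Q(Q')\big)^{\frac{1+\eta}2}\,\mu\Big(\frac{P+Q}2\Big).
\end{equation}
\end{prop}

\begin{proof}
By a pair we mean a pair of compact sets of positive measure. A subpair is a pair obtained by passing to subsets in both coordinates. We put
$$
R(P,Q):=\frac{(\mu(P)\mu(Q))^\eta}{\Delta(P,Q)}\le(\mu(P)\mu(Q))^\eta\le1 .
$$
Let $(P_0,Q_0):=(A,K)$. Given $(P_j,Q_j)$, let $R_j$ be the supremum of $R$ over its subpairs, and choose a subpair with
$$
R(P_{j+1},Q_{j+1})\ge\max\{R(P_j,Q_j),\,R_j-2^{-j}\}.
$$
We define $P:=\bigcap_jP_j$ and $Q:=\bigcap_jQ_j$. Since $(\mu(P_j)\mu(Q_j))^\eta\ge R(A,K)$ for every $j$, we get
$$
\mu(P)\mu(Q)\ge\mu(A)\mu(K)\,\Delta(A,K)^{-1/\eta}.
$$
Hence $(P,Q)$ is a pair, and (\ref{mass}) follows from $\mu(Q)\le\mu(K)$.

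By compactness the sets $P_j+Q_j$ decrease to $P+Q$, so $R(P_j,Q_j)\to R(P,Q)$. Every subpair of $(P,Q)$ satisfies
$$
R(P',Q')\le R_j\le R(P_{j+1},Q_{j+1})+2^{-j}.
$$
In the limit $R(P',Q')\le R(P,Q)$, which is (\ref{hered}).
\end{proof}

\begin{theo}\label{stab}
Let $\mu$ be a log-concave measure on a separable Banach space, let $\e\in(0,1]$ and $\eta:=\e^2/400$. Let $A,K$ be compact sets of positive measure with $K\subset B(y,\d)$. Then there exists $x\in X$ such that
$$
\mu\big(A\cap B(x,(1+\e)\d)\big)\ge\mu(A)\,\Delta(A,K)^{-1/\eta}.
$$
\end{theo}

\begin{proof}
Take $P,Q$ from Proposition \ref{pair}. Let $z_P,z_Q$ be the barycentres of $\mu_P,\mu_Q$, and let $x:=y+z_P-z_Q$. In view of (\ref{mass}), it suffices to prove that the support of $\mu_P$ lies in $B(x,(1+\e)\d)$.

Fix $\xi\in X^*$ with $\|\xi\|\le1$. For $q>0$ consider the quantile
$$
a(q):=\min\{t:\mu_P(\xi\le t)\ge1-e^{-q}\}.
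$$
It also satisfies $\mu_P(\xi\ge a(q))\ge e^{-q}$. The function $a$ is bounded and nondecreasing. Its limits $a(0+)$ and $a(\infty)$ are the essential infimum and supremum of $\xi$ under $\mu_P$, and $\xi(z_P)=\int_0^\infty a(q)e^{-q}dq$. We put
$$
W_P:=a(\infty)-a(0+),\qquad S_P:=a(\infty)-\xi(z_P)=\int_{(0,\infty)}(1-e^{-v})\,da(v).
$$
In the same way we define $b(q)$, $W_Q$ and $S_Q$ for $\mu_Q$. Our goal is to compare $S_P$ with $S_Q$.

Let $s:=\e/20$, so that $\eta=s^2$, and let
$$
\lambda:=1+s,\qquad \tau:=(1+s)(1-2s).
$$
Then $\lambda+\tau=2(1-\eta)$. We claim that
\begin{equation}\label{quant}
a(\lambda q)+b(\tau q)\le a(q+\eta)+b(q+\eta)\quad\mbox{for all } q>0 .
\end{equation}
Indeed, consider the following subsets of $M:=(P+Q)/2$:
$$
M_-:=\tfrac12\big(P\cap\{\xi\le a(q+\eta)\}\big)+\tfrac12\big(Q\cap\{\xi\le b(q+\eta)\}\big),
$$
$$
M_+:=\tfrac12\big(P\cap\{\xi\ge a(\lambda q)\}\big)+\tfrac12\big(Q\cap\{\xi\ge b(\tau q)\}\big).
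$$
By (\ref{hered}) and Bernoulli's inequality,
$$
\mu_M(M_-)\ge(1-e^{-q-\eta})^{1+\eta}\ge1-(1+\eta)e^{-\eta}e^{-q}>1-e^{-q},
$$
$$
\mu_M(M_+)\ge e^{-(1+\eta)(\lambda+\tau)q/2}=e^{-(1-\eta^2)q}\ge e^{-q}.
$$
Therefore $M_-$ and $M_+$ have a common point. Evaluating $\xi$ at this point gives (\ref{quant}).

We rewrite (\ref{quant}) as
$$
a(\lambda q)-a(q)\le[b(q)-b(\tau q)]+[a(q+\eta)-a(q)]+[b(q+\eta)-b(q)]
$$
and integrate over $q>0$ with the weight $w(q):=(1-e^{-q})/q$. This weight is decreasing and bounded by $1$. Thus Tonelli's theorem yields
$$
\int_0^\infty[a(\lambda q)-a(q)]w(q)\,dq=\int\Big(\int_{v/\lambda}^vw(q)\,dq\Big)da(v)\ge\Big(1-\frac1\lambda\Big)S_P,
$$
$$
\int_0^\infty[b(q)-b(\tau q)]w(q)\,dq=\int\Big(\int_v^{v/\tau}w(q)\,dq\Big)db(v)\le\Big(\frac1\tau-1\Big)S_Q .
$$
Similarly, the last two brackets contribute at most $\eta W_P$ and $\eta W_Q$. Dividing by $1-1/\lambda=s/(1+s)$ we arrive at
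\begin{equation}\label{SP}
S_P\le\frac{1+2s}{1-2s}\,S_Q+s(1+s)(W_P+W_Q).
\end{equation}

Since $s\le1/20$, the coefficients in (\ref{SP}) are at most $1+5s$ and $1.05\,s$. The values of $S_P$ for $\xi$ and $-\xi$ add up to $W_P$, and likewise for $Q$. Adding (\ref{SP}) for these two functionals we get
$$
W_P\le1.25\,W_Q+0.105\,(W_P+W_Q),
$$
whence $W_P\le2W_Q$. We insert this in (\ref{SP}) and use $S_Q\le W_Q\le2\d$:
$$
S_P\le S_Q+10sW_Q\le S_Q+\e\d .
$$
As $Q\subset B(y,\d)$, we have $S_Q\le\xi(y)+\d-\xi(z_Q)$. Consequently
$$
a(\infty)=\xi(z_P)+S_P\le\xi(x)+(1+\e)\d .
$$
So every point $x'$ of the support of $\mu_P$ satisfies $\xi(x'-x)\le(1+\e)\d$. The sets $P,Q$ and the point $x$ do not depend on $\xi$, and taking the supremum over $\xi$ ends the proof.
\end{proof}

\section{Concentration of the coverage function.}

In this section we prove the main inequality. The plan is to take a code which works on one part of the space and to move it, cell by cell, to any other part.

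For this we need cells whose deficits are small on average, however many cells there are. In a Hilbert space they are provided by power diagrams. The existence of a power diagram with prescribed masses is due to Aurenhammer, Hoffmann and Aronov \cite{AHA}; we repeat the short argument within the proof.

\begin{prop}\label{transfer}
Let $\mu$ be log-concave, and assume that $X$ is a Hilbert space or that $N=1$. Let $\e\in(0,1]$, $L:=400/\e^2$ and $0<\kappa<F(N,\d)$. Then for every Borel set $A$ there exist $x_1,\ldots,x_N\in X$ such that
$$
\mu\Big(A\cap\bigcup_{i=1}^NB(x_i,(1+\e)\d)\Big)\ge\kappa^L\mu(A)^{L+1}.
$$
\end{prop}

\begin{proof}
Choose $y_1,\ldots,y_N$ and a compact subset $K$ of the support of $\mu$ such that $K\subset\bigcup_iB(y_i,\d)$ and $\mu(K)>\kappa$. By inner regularity it is enough to obtain the bound $\mu(K)^L\mu(A)^{L+1}$ for compact $A$ of positive measure. For $N=1$ it follows from Theorem \ref{stab}, because $\Delta(A,K)\le1/(\mu(A)\mu(K))$.

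Now let $X$ be a Hilbert space. We project the points $y_i$ orthogonally onto the closed affine hull of the support of $\mu$ and remove repetitions. The balls still cover $K$. For $i\ne j$ the functional $\langle\cdot,y_i-y_j\rangle$ is now nonconstant on the support, so its law is atomless. Hence for each vector of weights $w=(w_i)$ the closed sets
$$
V_i(w):=\{x:\langle x,y_i\rangle+w_i\ge\langle x,y_j\rangle+w_j\mbox{ for all }j\}
$$
cover $X$ and have pairwise intersections of measure zero.

The weights $u_i:=-\|y_i\|^2/2$ give the nearest neighbour rule, and so
$$
K_i:=K\cap V_i(u)\subset B(y_i,\d).
$$
The numbers $p_i:=\mu_K(K_i)$ add up to one. We discard the indices with $p_i=0$ and keep the remaining sets $K_i$ unchanged. This can only enlarge the sets $V_i(u)$, so $K_i\subset V_i(u)$ still holds.

Consider the continuous function
$$
\Phi(w):=\int\max_i\big(\langle x,y_i\rangle+w_i\big)\,d\mu_A(x)-\sum_ip_iw_i .
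$$
It does not change when one constant is added to all weights. Moreover, $\Phi(w)\ge(\min_ip_i)(\max_iw_i-\min_iw_i)-C$ with $C$ independent of $w$. Thus $\Phi$ attains its minimum at some $w$. Since ties have measure zero, its partial derivatives exist and equal $\mu_A(V_i(w))-p_i$. We conclude that the compact sets $A_i:=A\cap V_i(w)$ satisfy $\mu(A_i)=p_i\mu(A)$.

The inequalities which define $V_i(w)$ are linear in $(x,w)$. Therefore
$$
\frac{A_i+K_i}2\subset V_i\Big(\frac{w+u}2\Big),
$$
and the numbers $m_i:=\mu((A_i+K_i)/2)$ satisfy $\sum_im_i\le1$. We apply Theorem \ref{stab} to each pair $(A_i,K_i)$, whose deficit is $(m_i/p_i)^2/(\mu(A)\mu(K))$. The resulting balls cover a part of $A$ of measure at least
$$
\sum_i\mu(A_i)\,\Delta(A_i,K_i)^{-L}=\mu(K)^L\mu(A)^{L+1}\sum_ip_i\Big(\frac{m_i}{p_i}\Big)^{-2L}.
$$
By Jensen's inequality the last sum is at least $(\sum_im_i)^{-2L}\ge1$.
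\end{proof}

Iteration gives the main theorem of the paper.

\begin{theo}\label{main}
Let $\mu$ be a log-concave probability measure on a separable Hilbert space. Then
\begin{equation}\label{mainineq}
F(N,\d)\,\big(1-F(kN,(1+\e)\d)\big)\le k^{-\e^2/400}
\end{equation}
for all $N,k\in\N$, $\d>0$ and $\e\in(0,1]$. For $N=1$ the same holds in every separable Banach space.
\end{theo}

\begin{proof}
Let $L:=400/\e^2$ and $0<\kappa<F(N,\d)$. We use Proposition \ref{transfer} $k$ times, each time taking for $A$ the set which is still uncovered. Its measure $r_j$ after $j$ steps satisfies $r_0=1$ and
$$
r_{j+1}\le r_j\big(1-(\kappa r_j)^L\big).
$$
If $r_k=0$ there is nothing to prove. Otherwise, for $j<k$,
$$
r_{j+1}^{-L}\ge r_j^{-L}\big(1+(\kappa r_j)^L\big)=r_j^{-L}+\kappa^L .
$$
Hence $r_k^{-L}\ge k\kappa^L$, that is, $\kappa r_k\le k^{-1/L}$. We have used at most $kN$ balls, so $1-F(kN,(1+\e)\d)\le r_k$. It remains to let $\kappa\to F(N,\d)$.
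\end{proof}

The first example below shows that neither log-concavity nor the enlargement of the radius can be omitted. The second explains what the case $N=1$ contains. In both, $c,c_0,C$ denote positive absolute constants.

\begin{example}\label{gauss}
Let $\mu$ be the equal mixture of a Dirac measure and the uniform measure on $[0,1]$. For every $k$ and $N=1$, the left side of (\ref{mainineq}) tends to $1/4$ as $\d\to0$.

Now let $\e$ be small, $n:=\lfloor\e^{-2}\rfloor$ and $\d:=\sqrt n$, and let $\mu$ be the standard Gaussian measure on $\R^n$. Then $F(1,\d)\ge1/2$. By the central limit theorem, the set $\{\|x\|\ge(1+2\e)\d\}$ has measure at least $c_0$. A ball of radius $(1+\e)\d$ meets each centred sphere in this set in a cap of relative area at most
$$
\Big(\frac{1+\e}{1+2\e}\Big)^{n-1}\le e^{-c/\e}.
$$
So for $N=1$ and $k\le e^{c/\e}/2$ the left side of (\ref{mainineq}) is at least $c_0/4$. Thus the exponent $\e^2/400$ cannot be replaced by one larger than $C\e$.
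\end{example}

\begin{example}
Let $\mu$ be a centred log-concave measure on Euclidean $\R^n$ with identity covariance, and let $A:=\{\|x\|\ge(1+2\e)\d\}$. If $x'\in A\cap B(x,(1+\e)\d)$, then $x\ne0$ and
$$
2\langle x',x\rangle\ge\|x\|^2+2\e\d^2\ge2\sqrt{2\e}\,\d\,\|x\| .
$$
One-dimensional marginals of $\mu$ have exponential tails, so this intersection has measure at most $Ce^{-c\sqrt\e\,\d}$. Proposition \ref{transfer} with $N=1$ now gives, after a change of constants,
$$
\mu(\|x\|\le\d)\;\mu(\|x\|\ge(1+2\e)\d)\le C\exp(-c\,\e^{5/2}\d).
$$
This is a thin shell estimate of the kind which underlies the central limit theorem for convex bodies \cite{Kl,GM}. The optimal width of the shell is found in \cite{KL}.
\end{example}

\section{R\'enyi entropy near order one and the strong converse.}

We now solve Problem \ref{problem} for log-concave sources in a Hilbert space. The following proposition, which does not require log-concavity, translates bounds on the coverage function into bounds on entropy.

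\begin{prop}\label{translate}
Let $T\ge1$ and $\rho,\d>0$.
\begin{itemize}
\item If $F(N,\d)\le(N/T)^\rho$ for all $N\in\N$, then
\begin{equation}\label{lower}
H_{1+\rho/2}(\mu;\B_\d)\ge\log T-2/\rho .
\end{equation}
\item If $1-F(N,\d)\le(T/N)^\rho$ for all $N\in\N$, then for $0<\sigma<\theta<\rho$ and $\alpha:=1/(1+\sigma)$,
\begin{equation}\label{upper}
H_\alpha(\mu;\B_\d)\le\log(2T)+\frac\theta\sigma+\frac1\sigma\log\frac\rho{\rho-\theta}-\log\big(1-2^{1-\theta/\sigma}\big).
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
Let $\P\prec\B_\d$ and let $p(x)$ be the measure of the cell containing $x$. At most $T/y$ cells have measure $y/T$ or more. Under the first assumption we thus have $\mu(Tp\ge y)\le y^{-\rho}$, and Observation \ref{obs} gives
$$
\sum_{S\in\P}\mu(S)^{1+\rho/2}=\int p^{\rho/2}d\mu\le2T^{-\rho/2}.
$$
This proves (\ref{lower}).

For the second part let $N_j:=2^j(\lfloor T\rfloor+1)$ for $j\ge0$, so that $2^jT<N_j\le2^{j+1}T$. There is a family of $N_j$ balls of radius $\d$ which leaves measure at most $2^{-j\rho}$ uncovered. Let $J(x)$ be the index of the first family which covers $x$. Then $\mu(J>j)\le2^{-j\rho}$, so Observation \ref{obs} applies to $Y=2^{J-1}$. With $a_j:=\mu(J=j)$ it gives
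$$
\sum_{j\ge0}a_j2^{j\theta}\le\frac{2^\theta\rho}{\rho-\theta}.
$$

We split each set $\{J=j\}$ into at most $N_j$ cells contained in balls, and obtain a $\mu$-partition $\P\prec\B_\d$. We estimate it as a mixture of these layers, in the manner of \cite[Theorem 4.1]{ST2}. Concavity of $t\mapsto t^\alpha$ and H\"older's inequality yield
$$
\sum_{S\in\P}\mu(S)^\alpha\le\sum_ja_j^\alpha N_j^{1-\alpha}
\le(2T)^{1-\alpha}\Big(\sum_ja_j2^{j\theta}\Big)^\alpha\Big(\sum_j2^{j(1-\theta/\sigma)}\Big)^{1-\alpha}.
$$
Taking logarithms and dividing by $1-\alpha=\alpha\sigma$ we get (\ref{upper}).
\end{proof}

\begin{theo}\label{renyi}
Let $\mu$ be a log-concave probability measure on a separable Hilbert space, and let $\d>0$ and $\e\in(0,1]$. If $\alpha\ge1-\e^2/2000$ and $0<\beta\le1+\e^2/2000$, then
$$
H_\alpha(\mu;\B_{(1+\e)\d})\le H_\beta(\mu;\B_\d)+\frac{2500}{\e^2},
$$
and the left side is finite.
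\end{theo}

\begin{proof}
Let $\eta:=\e^2/400$. For all $M,N\in\N$ we have
$$
F(M,\d)\big(1-F(N,(1+\e)\d)\big)\le(2M/N)^\eta .
$$
This is trivial for $N<M$, and otherwise follows from Theorem \ref{main} with $k=\lfloor N/M\rfloor\ge N/(2M)$. Define $T\in[1,\infty)$ by $T^{-\eta}:=\sup_MF(M,\d)M^{-\eta}$. Then for every $N$,
\begin{equation}\label{tails}
F(N,\d)\le(N/T)^\eta,\qquad 1-F(N,(1+\e)\d)\le(2T/N)^\eta .
\end{equation}

We apply Proposition \ref{translate} with $\rho=\eta$. In its second part we take $\theta=\eta/2$, $\sigma=\eta/4$ and $2T$ in place of $T$. Since $\beta\le1+\eta/2$ and $\alpha\ge1-\eta/5\ge1/(1+\eta/4)$, monotonicity in the order gives
\begin{equation}\label{T}
H_\beta(\mu;\B_\d)\ge\log T-\frac2\eta,\qquad H_\alpha(\mu;\B_{(1+\e)\d})\le\log T+\frac4\eta+5 .
\end{equation}
Finally, $6/\eta+5\le2500/\e^2$.
\end{proof}

The same estimates give the coding theorem. Its first part says that a code of fixed length is almost as short as the best code of variable length. Its second part is the strong converse.

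\begin{theo}\label{coding}
Let $\mu$ be a log-concave probability measure on a separable Hilbert space. Let $\d>0$, $\e\in(0,1]$, $\eta:=\e^2/400$, $t\ge0$ and $N\in\N$.
\begin{itemize}
\item If $\log N\ge H(\mu;\B_\d)+t$, then $F(N,(1+\e)\d)\ge1-5\cdot2^{-\eta t}$.
\item If $\log N\le H(\mu;\B_{(1+\e)\d})-t$, then $F(N,\d)\le17\cdot2^{-\eta t}$.
\end{itemize}
\end{theo}

\begin{proof}
We use (\ref{T}) with $\alpha=\beta=1$. In the first case $(2T/N)^\eta\le2^{2+\eta-\eta t}$, and in the second $(N/T)^\eta\le2^{4+5\eta-\eta t}$. As $\eta\le1/400$, both claims follow from (\ref{tails}).
\end{proof}

\begin{cor}
Let $\mu$ be as in Theorem \ref{coding}, and let $N_p(\d)$ be the least $N$ with $F(N,\d)\ge p$. If $H(\mu;\B_\d)$ tends to infinity and is regularly varying as $\d\to0$, then
$$
\lim_{\d\to0}\frac{\log N_p(\d)}{H(\mu;\B_\d)}=1\quad\mbox{for every }p\in(0,1).
$$
\end{cor}

\begin{proof}
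By Theorem \ref{coding} there is $t$, depending only on $\e$ and $p$, such that
$$
H(\mu;\B_{(1+\e)\d})-t\le\log N_p(\d)\le H(\mu;\B_{\d/(1+\e)})+t .
$$
We divide by $H(\mu;\B_\d)$, and let first $\d\to0$ and then $\e\to0$.
\end{proof}

For a finite mixture of log-concave sources the coverage function is close to a staircase. The steps occur at the entropies of the components, and their heights are the weights.

\begin{cor}\label{mixture}
Let $\mu=\sum_{i=1}^na_i\mu_i$ be a convex combination of log-concave probability measures on a separable Hilbert space. Let $w(R,\d)$ be the sum of those $a_i$ for which $H(\mu_i;\B_\d)\le R$. Then, for $\d,\e,\eta,t,N$ as in Theorem \ref{coding},
$$
F_\mu(N,\d)\le w\big(\log N+t,(1+\e)\d\big)+17\cdot2^{-\eta t},
$$
$$
F_\mu(nN,(1+\e)\d)\ge w(\log N-t,\d)-5\cdot2^{-\eta t}.
$$
\end{cor}

\begin{proof}
For every radius $r$ we have $F_\mu(N,r)\le\sum_ia_iF_{\mu_i}(N,r)\le F_\mu(nN,r)$. It remains to apply Theorem \ref{coding} to each $\mu_i$.
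\end{proof}

\section{R\'enyi entropy of arbitrary order in Banach spaces.}

If the radius may grow by a constant factor, then every norm and every order can be treated. Moreover, the entropy can then be read from the probability of one ball. For Gaussian measures, asymptotic relations of this kind were proved in \cite{DFMS,DL}.

We condition two independent signals on their midpoint. The symmetry used here is familiar from peakedness comparisons for log-concave laws \cite{Pr,OT}.

\begin{prop}\label{mid}
Let $\mu$ be log-concave and let $K=B(y,\d)$ have positive measure. Let $z$ be the barycentre of $\mu_K$ and let $G(x):=\mu(B(x,2\d))$. Then
$$
\int\frac{d\mu(x)}{G\big(\frac{x+z}2\big)}\le\frac1{\mu(K)}.
$$
\end{prop}

\begin{proof}
Let $Z,Z'$ be independent with law $\mu$, and put $M:=(Z+Z')/2$ and $U:=(Z-Z')/2$. The function $1/G$, with values in $[1,\infty]$, is lower semicontinuous. It is convex by Observation \ref{obs}. By Jensen's inequality in the variable $Z'$, it suffices to prove
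\begin{equation}\label{one}
\E\,\frac{\mathbf 1_{\{\|Z'-y\|\le\d\}}}{G(M)}\le1 .
\end{equation}

Suppose first that $X$ has finite dimension, and let $f$ be the density of $\mu$ on the affine hull of its support. Given $M$, the vector $U$ has a density proportional to $f(M+u)f(M-u)$, which is even and log-concave. Under such a law the measure of $B(v,\d)$ is an even log-concave function of $v$, so it is largest at $v=0$. Since $Z'=M-U$, we get
$$
\Pr\big(\|Z'-y\|\le\d\mid M\big)\le\Pr\big(\|Z-Z'\|\le2\d\mid M\big).
$$
By this and the convexity of $1/G$, the left side of (\ref{one}) is at most
$$
\E\Big[\mathbf 1_{\{\|Z-Z'\|\le2\d\}}\Big(\frac1{2G(Z)}+\frac1{2G(Z')}\Big)\Big]=1 .
$$

In general, choose $\xi_j\in X^*$ with $\|x\|=\sup_j|\xi_j(x)|$ for all $x$. Let $G_m$ be defined as $G$, but for the seminorm $\max_{j\le m}|\xi_j|$. We apply the case just proved to the image of $\mu$ under $(\xi_1,\ldots,\xi_m)$, with the maximum norm on $\R^m$. It implies (\ref{one}) with $G_m$ in place of $G$. As $G_m$ decreases to $G$, monotone convergence gives (\ref{one}).
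\end{proof}

\begin{theo}\label{banach}
Let $\mu$ be a log-concave probability measure on a separable Banach space. For all $\d>0$, $\rho\ge1$ and $N\in\N$,
\begin{equation}\label{rho}
1-F(N,(2+2\rho)\d)\le\Big(\frac{\rho}{N\,F(1,\d)}\Big)^\rho .
\end{equation}
In particular, for all $N,k\in\N$,
\begin{equation}\label{four}
F(N,\d)\,\big(1-F(kN,4\d)\big)\le1/k .
\end{equation}
\end{theo}

\begin{proof}
In the notation of Proposition \ref{mid}, let
$$
g(x):=\frac1\rho\cdot\frac{x+z}2+\Big(1-\frac1\rho\Big)y,\qquad
\pi(x):=\mu\big(B(g(x),(1+1/\rho)\d)\big).
$$
By Observation \ref{obs} we have $\pi(x)^\rho\ge G((x+z)/2)\,\mu(K)^{\rho-1}$. Hence $\int\pi^{-\rho}d\mu\le\mu(K)^{-\rho}$.

Let $Z_1,\ldots,Z_N$ be independent with law $\mu$, and place balls of radius $(2+2\rho)\d$ at the points $g^{-1}(Z_i)$. Since $g$ is a homothety with ratio $1/(2\rho)$, a point $x$ stays uncovered with probability
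$$
(1-\pi(x))^N\le e^{-N\pi(x)}\le\Big(\frac\rho{N\pi(x)}\Big)^\rho .
$$
The expected uncovered measure is therefore at most $(\rho/(N\mu(K)))^\rho$. Optimising over the centre $y$ gives (\ref{rho}). For (\ref{four}) we take $\rho=1$ and use $F(N,\d)\le NF(1,\d)$.
\end{proof}

The factor $4$ in (\ref{four}) is optimal, even for Euclidean norms and even if $1/k$ is replaced by $C/k$.

\begin{example}
Let $\mu$ have the density $e^{-x_1-\cdots-x_n}$ on the positive orthant of $\R^n$, and let $0<c<4$. If $v_\d$ is the volume of a ball of radius $\d$, then $F(1,\d)/v_\d\to1$ as $\d\to0$.

The simplex $S=\{x\ge0:\sum_i x_i\le2n\}$ has volume $V=(2n)^n/n!$, and no set of volume at most $V$ has greater measure. So for $k:=\lfloor V/(c^nv_\d)\rfloor$,
$$
1-F(k,c\d)\ge1-\mu(S)\ge e^{-2n}\frac{(2n)^{n-1}}{(n-1)!}=\frac{Ve^{-2n}}2 .
$$
Consequently
$$
\liminf_{\d\to0}\;k\,F(1,\d)\big(1-F(k,c\d)\big)\ge\frac{V^2e^{-2n}}{2c^n}.
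$$
By Stirling's formula the right side is asymptotic to $(4/c)^n/(4\pi n)$, which is unbounded in $n$.
\end{example}

We end with the resulting estimate for R\'enyi entropy. For all orders $\alpha>1/2$, including the Shannon entropy, it holds with $c=4$.

\begin{cor}\label{allorders}
Let $\alpha\in(0,\infty]$ and let $c\ge4$ satisfy $c>2/\alpha$. There is a constant $C(\alpha,c)$ such that for every log-concave probability measure $\mu$ on a separable Banach space and every $\d>0$,
$$
-\log\sup_{x\in X}\mu(B(x,\d))\le H_\alpha(\mu;\B_\d)\le-\log\sup_{x\in X}\mu(B(x,\d/c))+C(\alpha,c).
$$
\end{cor}

\begin{proof}
The first inequality is $H_\infty\le H_\alpha$. In the second we may assume $\alpha<1$, because the remaining orders follow from $\alpha=2/3$. Put $\rho:=c/2-1\ge1$ and $\sigma:=1/\alpha-1<\rho$. By (\ref{rho}), applied at radius $\d/c$, the second part of Proposition \ref{translate} holds with $T=\rho/F(1,\d/c)$. We conclude by taking $\theta=(\sigma+\rho)/2$ in (\ref{upper}).
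\end{proof}

\end{document}
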